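# Adaptive Optimizers with Sparse Group Lasso beyond Convexity: Interval Regret and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue et al. added the sparse group lasso to adaptive optimizers and proved an $O(1/\sqrt T)$ rate for convex losses, assuming bounded iterates and a sign condition on the momentum. They left the non-convex case open. We prove a regret bound for the same update that holds on every interval without the sign condition. From it we derive stationarity rates for weakly convex, possibly non-smooth losses, without assuming bounded iterates. For step sizes $t^{-a}$, penalty strength $t^p$ and slowly varying second moments bounded away from zero, the rate is $T^{a-1}+T^{p-(1+a)/2}$ up to a logarithm, in expectation and almost surely. A two-dimensional example shows that both terms are necessary. In particular, the penalty of Yue et al., which grows like $t^{1/4}$, has the largest growth exponent that preserves the rate $\tilde O(1/\sqrt T)$ at the standard step size. For a fixed penalty of strength $\lambda$, the best complexity over all step sizes and diagonal preconditioners is $\Theta(\varepsilon^{-4}+\lambda\varepsilon^{-3})$.

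## 1 Introduction

Large recommendation models keep most of their parameters in embedding vectors, and many of these vectors are not needed. The optimizers of Yue et al. [24] remove them during training by holding a group of weights at zero until its accumulated gradient crosses a threshold. These optimizers are used on neural networks, but their guarantee covers only convex losses.

We strengthen that guarantee and extend it to non-convex losses. We also determine how much the threshold slows convergence. We begin with the two lines of work that meet in this question.

### 1.1 Adaptive Optimization Methods

Momentum, Adagrad [11], Adam [16] and AMSGrad [21] take steps $x_{t+1}=x_t-H_t^{-1}m_t$. Here $m_t=\gamma m_{t-1}+g_t$ with $\gamma\in[0,1)$ and $m_0=0$. The matrix $H_t=\sqrt{V_t}/\alpha_t$ is built from a step size $\alpha_t$ and a diagonal second moment $V_t\succ0$.

Alacaoglu et al. [2] proved convex regret bounds for such methods with constant momentum. For weakly convex losses, the rate $\tilde O(1/\sqrt T)$ is known for stochastic subgradient descent [9] and for projected AMSGrad with $V_t$ bounded away from zero [1]. These methods do not threshold the accumulated gradient.

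### 1.2 Regularized Optimization Methods

Building on follow-the-regularized-leader [18] and dual averaging [23], Yue et al. proposed

$$x_{t+1}=\arg\min_x\ \langle m_{1:t},x\rangle+\frac12\sum_{s=1}^t\|x-x_s\|_{Q_s}^2+\Psi_t(x),\tag{1}$$

where $Q_t=H_t-H_{t-1}$, $H_0=0$ and

$$\Psi_t(x)=\sum_j\Big(\lambda_1\|x^j\|_1+\lambda_{21}\sqrt{d_j}\,\|(A_t^{1/2}x)^j\|\Big)+\lambda_2\|x\|^2.\tag{2}$$

The blocks $x^j$ partition the coordinates into groups of sizes $d_j$, and $A_t\succ0$ is diagonal. Their choice $A_t=H_t/2+\lambda_2I$ gives (1) a closed form.

Their main theorem [24, Theorem 3] treats convex losses and nondecreasing $H_t$ and $A_t$. It assumes the *sign condition* $\langle m_{t-1},x_t-x^*\rangle\ge0$ in every round, and bounds the regret by

$$\Psi_T(x^*)+\frac12\sum_{t=1}^T\|x_t-x^*\|_{Q_t}^2+\frac12\sum_{t=1}^T\|m_t\|^2_{H_{t-1}^{-1}},\tag{3}$$

with $I$ in place of $H_0^{-1}$. The $O(1/\sqrt T)$ rate is then deduced for bounded iterates.

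Related methods have non-convex guarantees of other kinds. Bungert et al. [4] prove loss decay for linearized Bregman iterations. Huang and Lee [14] prove asymptotic results for adaptive regularized dual averaging. Liu et al. [17] give rates for dual averaging on smooth losses with no sparsity penalty. Rates for non-convex mirror descent [25, 12, 15] use Bregman residuals, which can be small at non-stationary points [7]. Penalties growing like a power of $t$ were studied asymptotically in [6]. We know of no earlier stationarity rate for (1) with $\lambda_{21}>0$.

### 1.3 Motivation

In (3) the penalty costs only $\Psi_T(x^*)$, so it can grow like $\sqrt t$ without changing the rate. A non-convex loss creates another cost. The gradient of an inactive group can stay large while it slowly changes sign, so that its sum never reaches the threshold.

To control this effect we use regret on windows of two lengths. On short windows we compare the iterates with the first iterate of the window. The size of the penalty drops out, and we learn that the iterates move slowly. On long windows we compare them with a proximal point, which spreads the cost of the threshold over many rounds.

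Several ingredients are borrowed. Our momentum decomposition adapts [2, Lemma 1]. Using an earlier iterate as comparator comes from last-iterate analysis [22], and time windows are used for momentum methods in [20]. Other conversions from regret to stationarity run an online learner on increments [8] or preconditioners [13], whereas ours analyzes (1) unchanged. The lower bounds use a resisting oracle [19] and the chain function of [5, 3].

### 1.4 Outline of Contents

Section 2 writes (1) as a recursion and lists the optimizers covered. Section 3 states the regret bound and the convergence rates. Section 4 gives the lower bounds, and Section 5 concludes. Appendices A–D contain the proofs.

### 1.5 Notations and Technical Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $m_{1:t}=\sum_{s\le t}m_s$, and $\|x\|_Q^2=\langle x,Qx\rangle$ even when $Q$ is indefinite. For convex losses $f_t$ we take $g_t\in\partial f_t(x_t)$ and put $\mathcal R_T(u)=\sum_{t\le T}(f_t(x_t)-f_t(u))$.

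In the *stochastic setting*, $F:\mathbb R^n\to\mathbb R$ is $G$-Lipschitz and bounded below, normalized so that $\inf F=0$. It is $\rho$-*weakly convex*, meaning that $F+\frac\rho2\|\cdot\|^2$ is convex. Thus

$$F(u)\ge F(x)+\langle\xi,u-x\rangle-\tfrac\rho2\|u-x\|^2\qquad\text{for }\xi\in\partial F(x).$$

Convex functions and functions with Lipschitz gradient are weakly convex. The point $x_1$ is deterministic, and $g_t,H_t,A_t$ are adapted to a filtration $(\mathcal F_t)$. We assume $\bar g_t:=\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial F(x_t)$ and $\mathbb E\|g_t\|^2\le G^2$. The gradients are called *bounded* if $\|g_t\|\le G$ always.

Let $|\cdot|$ be either the Euclidean norm or the *group norm* $\sum_j\|x^j\|$, whose dual is $\max_j\|\xi^j\|$. In both cases $|\xi|_*\le\|\xi\|$. As in [9], we ask that $x$ be close to a point with a small subgradient, and measure this by

$$\mathcal M(x)=\inf\{\|u-x\|^2+|\xi|_*^2:\ u\in\mathbb R^n,\ \xi\in\partial F(u)\}\le G^2.$$

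If $\nabla F$ is $\rho$-Lipschitz, then $|\nabla F(x)|_*\le|\nabla F(u)|_*+\rho\|u-x\|$. Hence $|\nabla F(x)|_*^2/(1+\rho^2)\le\mathcal M(x)\le|\nabla F(x)|_*^2$.

## 2 Algorithm

### 2.1 Recursive Form

The quadratic in (1) has Hessian $H_t\succ0$, so the update is well defined even if some $Q_s$ is indefinite. Its optimality condition is $m_{1:t}+\sum_{s\le t}Q_s(x_{t+1}-x_s)+r_t=0$ with $r_t\in\partial\Psi_t(x_{t+1})$. Set $\Psi_0=0$ and $r_0=0$. Subtracting consecutive conditions gives

$$m_t+H_t(x_{t+1}-x_t)+r_t-r_{t-1}=0.\tag{4}$$

The implemented method [24, Algorithm 1] is a *simplified update*, which the theorem of [24] does not cover. Let $z_t=z_{t-1}+m_t-Q_tx_t$ with $z_0=0$, and let $\hat z_t$ be the soft-thresholding of $-z_t$ at level $\lambda_1$. The simplified update is

$$\big((H_t+2\lambda_2I)x_{t+1}\big)^j=\Big(1-\frac{\lambda_{21}\sqrt{d_j}}{\|\hat z_t^j\|}\Big)_+\hat z_t^j.\tag{5}$$

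### 2.2 Concrete Examples

Let $\alpha_t=\alpha t^{-a}$ with $\frac12\le a<1$. Our rates for such schedules require, for some $\kappa\ge1$,

$$\kappa^{-1}I\preceq V_t\preceq\kappa I\ \text{ for all }t,\qquad\sum_{t\ge2}\big(\|V_t-V_{t-1}\|-\kappa t^{-a}\big)_+\le\kappa.\tag{6}$$

Suppose the gradients are bounded and a floor $\epsilon_0^2I$ is added to the usual second moment. Then (6) holds in the following cases, for every $\gamma<1$.

- **Group Momentum.** $V_t$ is constant.
- **Group Adagrad.** $V_t=\epsilon_0^2I+\frac1t\operatorname{diag}(\sum_{s\le t}g_s^2)$ changes by at most $G^2/t$ in round $t$.
- **Group AMSGrad**, with any $\beta_2$. $V_t$ is nondecreasing, so its total variation is at most $nG^2$.
- **Group Adam**, with $1-\beta_{2,t}=O(t^{-a})$. $V_t$ changes by at most $G^2(1-\beta_{2,t})$. Here $H_t$ need not be monotone.

## 3 Convergence and Regret Analysis

Put $\Delta_t=\Psi_t-\Psi_{t-1}$ and

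$$D_t(u)=\Psi_{t-1}(u)-\Psi_{t-1}(x_t)-\langle r_{t-1},u-x_t\rangle\ge0,$$

$$P_t(u)=(1-\gamma)\big(\tfrac12\|x_t-u\|_{H_{t-1}}^2+D_t(u)\big)-\gamma\langle m_{t-1},x_t-u\rangle.$$

The potential $P_t$ vanishes at $u=x_t$, however large the penalty is.

**Theorem 1.** *For arbitrary vectors $g_t$, all $1\le s<s'$ and all $u$, the iterates of (1) satisfy*

$$\sum_{t=s}^{s'-1}\langle g_t,x_t-u\rangle\le P_s(u)-P_{s'}(u)+\sum_{t=s}^{s'-1}\Big[(1-\gamma)\big(\tfrac12\|x_t-u\|_{Q_t}^2+\Delta_t(u)-\Delta_t(x_{t+1})\big)+\sigma_t\Big],\tag{7}$$

*where*

$$\sigma_t=\min\Big\{\frac{\|m_t\|^2_{H_t^{-1}}}{2(1-\gamma)},\ \ \frac{1+\gamma}2\|m_t\|^2_{H_t^{-1}}+\gamma\big(\Delta_t(x_t)-\Delta_t(x_{t+1})\big)\Big\}.$$

Appendix A contains the proof. Taking the whole horizon gives a replacement for (3) with no sign condition.

**Corollary 1.** *If the $f_t$ are convex and $A_t$ is nondecreasing, then for every $u$,*

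$$\mathcal R_T(u)\le(1-\gamma)\Big(\Psi_T(u)+\frac12\sum_{t=1}^T\|x_t-u\|_{Q_t}^2\Big)+\sum_{t=1}^T\sigma_t+\frac{\gamma^2\|m_T\|^2_{H_T^{-1}}}{2(1-\gamma)}.$$

*If also $H_t=\operatorname{diag}(\epsilon_0^2+\sum_{s\le t}g_s^2)^{1/2}/\alpha$ with any $\epsilon_0>0$, and $\|x_t-u\|_\infty\le D$, then*

$$\mathcal R_T(u)\le(1-\gamma)\Psi_T(u)+\Big(\frac{(1-\gamma)D^2}2+\frac{2\alpha^2}{(1-\gamma)^3}\Big)\operatorname{tr}H_T.$$

The factor $1+\gamma$ in $\sigma_t$ is necessary. Take $n=1$, $\Psi_t=0$, $H_t=1$, $x_1=u=0$, $f_t(x)=(-1)^tx$ and $T$ even. Then (7) is an equality, $x_t$ stays bounded and $|m_t|\to1/(1+\gamma)$. So $\mathcal R_T(0)=\frac{1+\gamma}2\sum_tm_t^2+O(1)$, and for $\gamma>0$ the bound (3) fails without its sign condition.

We now turn to the stochastic setting. Fix integers $S\ge2$ and $T\ge1$, and numbers

$$c\ge\max\{1,\rho,G,\lambda_2,1/(1-\gamma)\},\qquad h\ge1,\qquad\Lambda\ge0,\qquad0\le\ell\le c.$$

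Call a run *regular* if there are $v_t\ge0$ with $\sum_tv_t\le c$ such that the following hold.

- **(R1)** For $S-1\le t\le S+3T$, we have $(h/c)I\preceq H_t\preceq chI$, and $\Psi_t-\lambda_2\|\cdot\|^2$ is $\Lambda$-Lipschitz for $|\cdot|$.
- **(R2)** For $S\le t\le S+3T$, we have $Q_t\preceq(c+hv_t)I$, and $\Delta_t$ is $(\ell+hv_t)$-Lipschitz for $\|\cdot\|$.

Thus $1/h$ is the step size, $\Lambda$ is the strength of the penalty and $\ell$ is its rate of change. The numbers $v_t$ allow occasional jumps, such as those of AMSGrad.

**Theorem 2.** *There is a constant $C$, depending only on $c$, with the following properties.*

*(a) Suppose every run is regular, and either the gradients are bounded or $v_t\equiv0$. Then*

$$\frac1T\sum_{t=S}^{S+T-1}\mathbb E\,\mathcal M(x_t)\le C\Big(\delta^2+\frac{\Lambda\delta}h\Big),\qquad\delta^2=\frac{(1+\mathbb EF(x_S))\,h}T+\frac1h+\ell^2,\tag{8}$$

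$$\mathbb EF(x_{S+T})\le\mathbb EF(x_S)+C\Big(1+\frac T{h^2}+\frac{T\ell^2}h\Big).\tag{9}$$

*(b) Suppose the gradients are bounded. Outside an event of probability at most $3Te^{-\sqrt T}$, every regular run satisfies (8) and (9) with all expectations removed.*

We prove this in Appendix B. Its two corollaries are proved in Appendix D.

**Corollary 2.** *Let the gradients be bounded, let $\alpha_t=\alpha t^{-a}$ with $\frac12\le a<1$, and assume (6). Take either $A_t=t^{2p}I$ with $0\le p\le\frac{1+a}2$, or $A_t=H_t/2+\lambda_2I$ and $p=a/2$. Then, for the Euclidean norm,*

$$\frac1T\sum_{t=1}^T\mathcal M(x_t)=O\Big(T^{a-1}\log T+T^{\,p-\frac{1+a}2}\sqrt{\log T}\Big)\tag{10}$$

*in expectation, and almost surely with a random constant. Moreover:*

1. *The constant in expectation depends on $F$ only through $\rho$, $G$ and $F(x_1)$. If $F$ is bounded, the logarithms can be removed, with a constant that also depends on $\sup F$.*
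2. *If (6) is not assumed, (10) holds almost surely on the event that (6) is true for some $\kappa$.*
3. *The same statements hold for the simplified update (5), without the second term of (10).*

With $a=\frac12$ and the penalty of [24], all four optimizers of Section 2.2 therefore converge at the rate $O(\log T/\sqrt T)$. This requires no convexity, smoothness, sign condition or bound on the iterates. It equals the rate that [1] obtains for AMSGrad without a penalty.

The constant in (10) depends on the dimension. For a fixed penalty, this dependence can be removed.

**Corollary 3.** *Let $x_1=0$, $A_t=I$ and $\lambda=(\lambda_1+\lambda_{21})\max_j\sqrt{d_j}$. Take $H_t=hI$ with $h=\max\{T^{1/2},\lambda^{2/3}T^{1/3}\}$. Then, for the group norm,*

$$\frac1T\sum_{t=2}^{T+1}\mathbb E\,\mathcal M(x_t)\le C\big(T^{-1/2}+(\lambda/T)^{2/3}\big),$$

*where $C$ depends only on $\rho,G,\gamma,\lambda_2$ and $F(0)$. The gradients need not be bounded.*

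Hence $O(\varepsilon^{-4}+\lambda\varepsilon^{-3})$ rounds bring the average below $\varepsilon^2$, for any number of groups.

## 4 Lower Bounds

### 4.1 Setup

In this section $x_1=0$ and all groups are singletons. The penalty then has the form $\sum_i\theta_{t,i}|x_i|+\lambda_2\|x\|^2$, and (1) separates over coordinates. If coordinate $i$ is zero in rounds $1,\dots,t$, then

$$x_{t+1,i}=0\iff|m_{1:t,i}|\le\theta_{t,i}.\tag{11}$$

Appendix C contains the proofs of the three theorems below.

### 4.2 Growing Penalties

**Theorem 3.** *Let $0\le a<1$, $0\le p\le\frac{1+a}2$, $n=2$ and $\Psi_t(x)=t^p\|x\|_1$. Let $H_t$ be any deterministic diagonal function of $g_1,\dots,g_t$ that satisfies $c^{-1}t^aI\preceq H_t\preceq ct^aI$ whenever all $\|g_s\|_\infty\le1$. For every large $T$ there is a function $F$ on which (1), run with exact gradients, satisfies*

$$\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2=\Omega\big(T^{a-1}+T^{\,p-\frac{1+a}2}\big).$$

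*The bounds on $F$, on $\nabla F$ and on the Lipschitz constant of $\nabla F$ do not depend on $T$.*

So for bounded losses and $A_t=t^{2p}I$, Corollary 2 gives the exact worst-case order.

### 4.3 Fixed Penalties

**Theorem 4.** *Let $0<\varepsilon\le1$, $n=\lceil\varepsilon^{-2}\rceil$ and $\theta_{t,i}\ge\lambda$. There is a $33$-Lipschitz function $F$ with $152$-Lipschitz gradient and $F(0)-\inf F\le24$ for which the following hold, however the diagonal matrices $H_t\succ0$ are chosen.*

*(a) With exact gradients, $\|\nabla F(x_t)\|_\infty>\varepsilon$ for all $t\le(1-\gamma)\lambda\varepsilon^{-3}/23$.*

*(b) There is an unbiased oracle with $\mathbb E\|g_t\|^2\le40^2$ such that, with probability at least $\frac12$, $\|\nabla F(x_t)\|_\infty>\varepsilon$ for all $t\le\varepsilon^{-4}/2$.*

Part (b) is the bound of Arjevani et al. [3], read in the maximum norm. Part (a) is the additional cost of the threshold. For fixed $\gamma$, they show that no step-size rule or diagonal preconditioner improves the order in Corollary 3.

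### 4.4 Adagrad vs. Group Adagrad

The usual form of Adagrad adds $\epsilon_0^2$ only once, so that $V_t=\operatorname{diag}(\epsilon_0^2+\sum_{s\le t}g_s^2)/t$ has no floor. Item 2 of Corollary 2 covers it on runs where $V_t$ stays away from zero. Without a penalty, it attains $O(\log T/\sqrt T)$ on smooth losses with no such restriction [10]. With the penalty of [24], it does not.

**Theorem 5.** *Let $n=2$, $\gamma=\lambda_1=\lambda_2=0$, $\lambda_{21}=\sqrt2$, $H_t=\operatorname{diag}(1+\sum_{s\le t}g_s^2)^{1/2}$ and $A_t=H_t/2$. For every large $T$ there is a function $F$, bounded and smooth as in Theorem 3, on which (1) with exact gradients satisfies $\frac1T\sum_{t\le T}\|\nabla F(x_t)\|^2=\Omega(T^{-1/3})$.*

Hence the lower bound on $V_t$ in (6) cannot be dropped.

### 4.5 Discussion

**The critical growth.** For $a=\frac12$ and $p\le\frac34$, the worst-case rate on bounded losses is $\Theta(T^{-1/2}+T^{p-3/4})$. The penalty leaves the order unchanged up to $p=\frac14$, and at $p=\frac34$ the worst-case error no longer decays. Larger $p$ also rules out the rate $T^{-1/2}$: by (11), a gradient of size $(1-\gamma)\min\{1,T^{p-1}\}$ at the origin leaves the iterate there for $T$ rounds. In the convex bound, the corresponding limit is $p=\frac12$.

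**Smaller steps.** For $\frac14<p<1$, the best exponent in Corollary 2 is $a=(1+2p)/3$, which gives $\tilde O(T^{-2(1-p)/3})$. At $p=\frac12$ the threshold is as large as the accumulated gradient noise, and this choice improves the rate from $T^{-1/4}$ to $T^{-1/3}$.

## 5 Conclusion

We proved an interval regret bound for adaptive optimizers with sparse group lasso and used it to obtain sharp stationarity rates for weakly convex losses. The upper bounds also cover the implemented update.

Some restrictions remain. The adversarial bound of Corollary 1 still involves the distances $\|x_t-u\|$. Corollary 2 does not include Adam with constant $\beta_2$, and weak convexity excludes general ReLU networks. The exact rate of Group Adagrad without a floor is open.

## Appendix

### A Proof of Theorem 1

Write $e_t=x_{t+1}-x_t$. Since $g_t=m_t-\gamma m_{t-1}$,

$$\langle g_t,x_t-u\rangle=(1-\gamma)\langle m_t,x_{t+1}-u\rangle-\langle m_t,e_t\rangle+\gamma\langle m_t,x_{t+1}-u\rangle-\gamma\langle m_{t-1},x_t-u\rangle.$$

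In the first term on the right, substitute $m_t=-H_te_t+r_{t-1}-r_t$ from (4). Expanding the definitions gives

$$-\langle H_te_t,x_{t+1}-u\rangle=\tfrac12\|x_t-u\|^2_{H_{t-1}}+\tfrac12\|x_t-u\|^2_{Q_t}-\tfrac12\|x_{t+1}-u\|^2_{H_t}-\tfrac12\|e_t\|^2_{H_t},$$

$$\langle r_{t-1}-r_t,x_{t+1}-u\rangle=D_t(u)-D_{t+1}(u)-D_t(x_{t+1})+\Delta_t(u)-\Delta_t(x_{t+1}).\tag{12}$$

Drop $-D_t(x_{t+1})\le0$ and sum over $t$. This proves (7) with $\sigma_t$ replaced by

$$\sigma_t'=-\langle m_t,e_t\rangle-\tfrac{1-\gamma}2\|e_t\|_{H_t}^2.$$

By Young's inequality, $\sigma_t'$ is at most the first entry in the minimum defining $\sigma_t$.

For the second entry, (4) and (12) with $u=x_t$ give

$$\|e_t\|_{H_t}^2\le-\langle m_t,e_t\rangle+\Delta_t(x_t)-\Delta_t(x_{t+1}).\tag{13}$$

Hence $\|e_t\|_{H_t}^2\le\|m_t\|^2_{H_t^{-1}}+2(\Delta_t(x_t)-\Delta_t(x_{t+1}))$. Inserting this into $\sigma_t'\le\frac12\|m_t\|^2_{H_t^{-1}}+\frac\gamma2\|e_t\|^2_{H_t}$ finishes the proof. ∎

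### B Proof of Theorem 2

We prove both parts together. In part (a), $\mathsf E$ denotes expectation. In part (b), it denotes evaluation at a regular run outside the exceptional event defined in Step 2. Constants $C$ depend only on $c$ and may change between occurrences. Put

$$\phi_t=\mathsf EF(x_t)\ge0,\qquad\zeta=h+T/h+T\ell^2\le T\delta^2.$$

We may assume $\phi_S<\infty$.

**Step 1: elementary bounds.** Minkowski's inequality gives $\mathsf E\|m_t\|^2\le G^2/(1-\gamma)^2\le c^4$. By (13) and regularity,

$$\|e_t\|\le\frac ch(\|m_t\|+\ell)+cv_t,\qquad\text{so}\qquad\mathsf E\|x_{s+k}-x_s\|\le C(1+k/h)\tag{14}$$

for $S\le s\le s+k\le S+3T$. With bounded gradients, the last bound also holds without $\mathsf E$.

If $T<2h$, then (9) follows from (14), and (8) follows from $\mathcal M\le G^2$. Assume from now on that $T\ge2h$.

Let $J=\{S,\dots,S+T'-1\}$ with $T'\in\{T,2T\}$. For $0\le j\le T$, telescoping and (14) give

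$$\sum_{s\in J}(\phi_s-\phi_{s+j})=\sum_{i=0}^{j-1}(\phi_{S+i}-\phi_{S+T'+i})\le j\big(\phi_S-\phi_{S+T'}+C(1+j/h)\big).\tag{15}$$

**Step 2: summing over windows.** Let $1\le k\le T$ and $I_s=\{s,\dots,s+k-1\}$. For $s\in J$, let $u_s$ be $\mathcal F_{s-1}$-measurable with $\|u_s-x_s\|$ bounded. We claim that, for a constant $C_0$ depending only on $c$,

$$\begin{aligned}&\mathsf E\sum_{s\in J}\Big[\sum_{t\in I_s}\big(F(x_t)-F(u_s)\big)+\frac h{4c^2}\|x_{s+k}-u_s\|^2\Big]\\&\quad\le\mathsf E\sum_{s\in J}\Big[C_0h\|x_s-u_s\|^2+2\Lambda|x_s-u_s|+3c\sum_{t\in I_s}\|x_t-u_s\|^2\Big]+Ck\Big(1+\frac kh\Big)^2\zeta.\end{aligned}\tag{16}$$

Apply (7) on $I_s$ with $u=u_s$. By (R1), $D_s(u)\le\lambda_2\|x_s-u\|^2+2\Lambda|x_s-u|$. Young's inequality then gives

$$P_s(u)\le Ch\|x_s-u\|^2+2\Lambda|x_s-u|+\frac{\|m_{s-1}\|^2}h,$$

$$P_{s+k}(u)\ge\frac h{4c^2}\|x_{s+k}-u\|^2-\frac{c^2\|m_{s+k-1}\|^2}h.$$

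By (R2), the summand on the right of (7) is at most

$$\frac{c+hv_t}2\|x_t-u\|^2+(\ell+hv_t)\|x_{t+1}-u\|+\frac{c^2\|m_t\|^2}{2h}.$$

Use $\ell\|x_{t+1}-u\|\le\frac12\|x_t-u\|^2+\frac12\ell^2+\ell\|e_t\|$. The terms containing $v_t$ occur only when the gradients are bounded, so for them we may use (14) pathwise. The summand is therefore at most

$$c\|x_t-u\|^2+C\Big(\ell^2+\frac{\|m_t\|^2}h\Big)+Chv_t\big(\|x_s-u\|^2+(1+k/h)^2\big).$$

On the left of (7), weak convexity gives

$$\langle\bar g_t,x_t-u\rangle\ge F(x_t)-F(u)-\tfrac c2\|x_t-u\|^2.$$

Sum over $s$, using $\sum_tv_t\le c$ and the fact that each $t$ lies in at most $k$ windows. We obtain (16) with $3c/2$ in place of $3c$, and with an extra term $\mathsf EN$ on the right, where

$$N=\sum_t\langle\bar g_t-g_t,X_t\rangle,\qquad X_t=\sum_{s\in J:\,t\in I_s}(x_t-u_s).$$

Each $X_t$ is $\mathcal F_{t-1}$-measurable. In part (a) it is square integrable, so $\mathbb EN=0$.

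In part (b), Hoeffding's lemma shows that $\exp(\vartheta N-\frac12\vartheta^2G^2\sum_t\|X_t\|^2)$ has expectation at most $1$ for every $\vartheta>0$. Take $\vartheta=2/(kG^2)$ and use $\sum_t\|X_t\|^2\le k\sum_s\sum_{t\in I_s}\|x_t-u_s\|^2$. With probability at least $1-e^{-\zeta}$,

$$N\le\sum_{s\in J}\sum_{t\in I_s}\|x_t-u_s\|^2+\tfrac12kG^2\zeta.$$

This proves (16). Steps 3 and 4 use at most $3T$ choices of $(T',k,(u_s))$, all defined without reference to regularity. The exceptional event is the union of their failure events. Since $\zeta\ge\sqrt T$, its probability is at most $3Te^{-\sqrt T}$.

**Step 3: short windows.** Let $w=\lceil h/(24c^3)\rceil$. Then $w\le h$, $w+1\le T$ and $3c(w-1)\le h/(8c^2)$. Put

$$L_k=\mathsf E\sum_{s\in J}\|x_{s+k}-x_s\|^2,\qquad L^*=\max_{k\le w}L_k.$$

Take $u_s=x_s$ in (16) and apply (15). For $k\le w+1$ this gives

$$\frac h{4c^2}L_k\le\binom k2\Theta+3c\sum_{j=1}^{k-1}L_j+Ck\zeta,\qquad\Theta=\phi_S-\phi_{S+T'}+C_1,\tag{17}$$

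where $C_1$ depends only on $c$. Maximize over $k\le w$ and absorb the sum into the left side. We get $L^*\le C(h\Theta_++\zeta)$.

First take $T'=T$. If $\Theta<0$, then $L^*\le C\zeta$, and (17) with $k=w+1$ gives $\binom{w+1}2|\Theta|\le Cw\zeta$. Hence $\Theta\ge-C\zeta/h$ in all cases, which proves (9).

Now take $T'=2T$. Since $\Theta\le\phi_S+C_1$,

$$L^*\le CT\delta^2.\tag{18}$$

**Step 4: long windows.** Let $W\in[h,T]$ be an integer and put $K=W/h$. In this step $s$ ranges over $S,\dots,S+T-1$.

For $j<W$, split $x_{s+j}-x_s$ into at most $\lceil W/w\rceil\le CK$ increments. Each spans at most $w$ rounds and starts at a round $s+iw<S+2T$. By Cauchy–Schwarz and (18),

$$\mathsf E\sum_s\|x_{s+j}-x_s\|^2\le CK^2T\delta^2.\tag{19}$$

Let $\mu=C_0+6c$, and let $u_s$ minimize

$$\Phi_s(u)=F(u)+\mu\|u-x_s\|^2+\frac{2\Lambda}W|u-x_s|.$$

Comparison with $u=x_s$ gives $\|u_s-x_s\|\le G/\mu$. Put $\Gamma_s=F(x_s)-\Phi_s(u_s)$. Since $\Phi_s$ is $(2\mu-\rho)$-strongly convex, $\Gamma_s\ge\|u_s-x_s\|^2$. By optimality, some $\xi\in\partial F(u_s)$ satisfies $|\xi|_*\le2\mu\|u_s-x_s\|+2\Lambda/W$. Thus

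$$\mathcal M(x_s)\le C(\Gamma_s+\Lambda^2/W^2).$$

Apply (16) with $T'=T$ and $k=W$, and divide by $W$. Using $C_0h/W\le C_0$ and $\|x_t-u_s\|^2\le2\|x_s-u_s\|^2+2\|x_t-x_s\|^2$, we find

$$\mathsf E\sum_s\Gamma_s\le\frac1W\sum_{j=0}^{W-1}\sum_s\Big(\phi_s-\phi_{s+j}+6c\,\mathsf E\|x_{s+j}-x_s\|^2\Big)+CK^2\zeta.$$

By (15), the differences of $\phi$ contribute at most $W(\phi_S+CK)\le CK^2T\delta^2$. Together with (19), this yields

$$\frac1T\,\mathsf E\sum_s\mathcal M(x_s)\le C\Big(\frac{W^2\delta^2}{h^2}+\frac{\Lambda^2}{W^2}\Big).$$

Choose $W=\lceil\max\{h,\sqrt{\Lambda h/\delta}\}\rceil$. If $W\le T$, the last display gives (8). Otherwise $\Lambda h/\delta>T^2$, so $\Lambda\delta/h>T^2\delta^2/h^2\ge T/h\ge1$, and (8) follows from $\mathcal M\le G^2$. ∎

### C Proofs of the Lower Bounds

#### C.1 A Planar Construction

Write points as $(y,b)$. Given $\eta\in(0,1]$ and $Y>0$, let $\varphi'(y)=-\eta(1-\operatorname{dist}(y,[0,Y]))_+$. Take finitely many adjacent *cells* $(\bar y_k,\bar y_k+\pi\omega_k]$, with $0<\omega_k\le1$ and signs $\varsigma_k=\pm1$. For $y$ in cell $k$, put

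$$F(y,b)=\varphi(y)+\varsigma_k\omega_k^2\sin^2\Big(\frac{y-\bar y_k}{\omega_k}\Big)\sin\frac b{\omega_k}.$$

Elsewhere put $F=\varphi(y)$. The added term and its gradient vanish on cell boundaries, and its second partial derivatives are at most $2$ in absolute value. So $\nabla F$ is bounded and Lipschitz with absolute constants, and $\sup F-\inf F\le\eta Y+3$.

On $[0,Y]\times\{0\}$ we have $\nabla F=(-\eta,\psi(y))$, where $\psi(y)=\varsigma_k\omega_k\sin^2((y-\bar y_k)/\omega_k)$ in cell $k$ and $\psi=0$ elsewhere. We feed the optimizer $g_t=(-\eta,\psi(y_t))$ and verify that $x_t=(y_t,b_t)$ stays on this segment for $t\le T$. The run is then a run on $F$.

In both applications $y_t$ is nondecreasing. From some round $t_0$ on, its steps lie in an interval $[\underline q,\bar q]$ with $0<\underline q\le\bar q\le\omega_k/2$. We choose the cells during the run, starting at $\bar y_1=y_{t_0}$. Whenever $y_t$ passes the cells chosen so far, we open the next one, with its sign chosen so that $\varsigma_k\,g_{1:t-1,2}\le0$. This changes no earlier gradient.

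Let $N_k$ be the number of rounds up to $T$ spent in cell $k$. Then $N_k\le\pi\omega_k/\underline q+1$. A completed cell has at least $\lfloor\pi\omega_k/(2\bar q)\rfloor\ge\omega_k/\bar q$ iterates in its middle half, where $|\psi|\ge\omega_k/2$. Therefore

$$N_k\le\frac{4\omega_k}{\underline q},\qquad\text{and for completed cells}\quad\sum_{t\text{ in cell }k}g_{t,2}^2\ge\frac{\underline q}{16\bar q}\,\omega_k^2N_k.\tag{20}$$

Each cell pushes the running sum $g_{1:t,2}$ against the sign it had on entry. By induction, $|g_{1:t,2}|\le\max_k\omega_kN_k$, where the maximum is over the cells opened so far. Also $m_{1:t}=\sum_{i=0}^{t-1}\gamma^ig_{1:t-i}$. By (11) and (20), $b_t$ stays zero provided that

$$4\omega_k^2/\underline q\le(1-\gamma)\theta_{t,2}\quad\text{from the round in which cell }k\text{ is opened onward.}\tag{21}$$

#### C.2 Proof of Theorem 3

Take $\eta=3T^{(a-1)/2}$ and $t_0=\lceil T/2\rceil$. The sequence $-m_{t,1}$ is nondecreasing and lies in $[\eta,\eta/(1-\gamma)]$. Let $\tau$ be the first round with $-m_{1:\tau,1}>\tau^p$. For large $T$ we have $\eta(t_0-1)>T^{(1+a)/2}\ge T^p$, so $\tau<t_0$.

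By (1) and (11), $y_t=0$ for $t\le\tau$, and $0<y_{\tau+1}\le-m_{\tau,1}/H_{\tau,11}$. Monotonicity gives $-m_{\tau,1}>\tau^{p-1}$. So for $t>\tau$,

$$t^p-(t-1)^p\le p\tau^{p-1}\le-p\,m_{t,1}.$$

By induction, the first coordinate of (4) is solved by $r_{t,1}=t^p$ and

$$H_{t,11}(y_{t+1}-y_t)=-m_{t,1}-\big(t^p-(t-1)^p\big)\in\big[(1-p)\eta,\ \eta/(1-\gamma)\big].$$

Thus we can take $Y=O(\eta T^{1-a})$, which gives $\eta Y=O(1)$. We can also take $\underline q$ and $\bar q$ both of order $\eta T^{-a}=3T^{-(1+a)/2}$.

Give every cell the same scale $\omega$, with

$$\omega^2=\min\{1,\ (1-\gamma)(T/2)^p\,\underline q/4\}=\Theta\big(T^{\,p-(1+a)/2}\big).$$

Then (21) holds. Since $\omega^2=\Omega(\bar q)$ and $\bar q\to0$, we also have $\bar q\le\omega/2$ for large $T$.

Each cell takes at most $4/\underline q=o(T)$ rounds, so the completed cells contain $T/2-o(T)$ rounds. By (20), $\sum_{t\le T}g_{t,2}^2=\Omega(\omega^2T)$. Adding $\sum_{t\le T}g_{t,1}^2=\eta^2T$ proves the theorem. ∎

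#### C.3 Proof of Theorem 4

Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. By [3, Lemma 2], which is based on [5], there is a function $\bar F:\mathbb R^n\to\mathbb R$ with these properties:

- $\bar F(0)-\inf\bar F\le12n$, and $\nabla\bar F$ is $152$-Lipschitz.
- $\|\nabla\bar F(x)\|_\infty\le23$ and $\operatorname{prog}(\nabla\bar F(x))\le\operatorname{prog}(x)+1$ for all $x$.
- $\|\nabla\bar F(x)\|_\infty>1$ whenever $x_n=0$.

Put $F(x)=\varepsilon^2\bar F(x/\varepsilon)$. It has the stated constants because $n\varepsilon^2\le2$. It remains to show that coordinate $n$ stays zero long enough.

(a) Let $\tau_i$ be the first round with $\operatorname{prog}(x_t)\ge i$, so $\tau_0=1$. Gradient coordinates of index at least $i$ vanish before round $\tau_{i-1}$, and are at most $23\varepsilon$ in size afterwards. If $\tau_i$ is finite, (11) in round $\tau_i-1$ gives

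$$\lambda<\frac{23\varepsilon(\tau_i-\tau_{i-1})}{1-\gamma}.$$

Summing over $i$ gives $\tau_n>(1-\gamma)\lambda\varepsilon^{-3}/23$.

(b) Following [3], multiply coordinate $\operatorname{prog}(x_t)+1$ of $\nabla F(x_t)$, if it exists, by $\chi_t/\varepsilon^2$. Here the $\chi_t$ are independent Bernoulli variables with mean $\varepsilon^2$. This oracle is unbiased and has second moment at most $3\cdot23^2\le40^2$.

A coordinate stays zero until it receives a nonzero gradient. By induction, $\operatorname{prog}(x_{t+1})\le\chi_{1:t}$. For $T\le\varepsilon^{-4}/2$, Markov's inequality gives $\Pr(\chi_{1:T}\ge n)\le T\varepsilon^4\le\frac12$. ∎

#### C.4 Proof of Theorem 5

Use the construction of C.1 with $\eta=T^{-1/2}$ and $Y=\sqrt T$. Here $\theta_{t,1}=(1+t\eta^2)^{1/4}$ and $\theta_{t,2}=U_t^{1/4}$, where $U_t=1+\sum_{s\le t}g_{s,2}^2$.

For $t\le T$ we have $1\le H_{t,11}\le\sqrt2$, and $\theta_{t,1}$ grows by at most $\eta^2/4$ per round. As in C.2, $y_t$ first becomes positive in a round $t_0\le2\sqrt T$, with $y_{t_0}\le\eta$. Its later steps lie in $[\underline q,\bar q]=[\eta/2,\eta]$.

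When cell $k$ is opened in round $t$, write $U=U_{t-1}$ and set $\omega_k^2=\eta U^{1/4}/8$. Inductively $1\le U\le T$, so $2\eta\le\omega_k\le1$ for large $T$. Condition (21) holds because $4\omega_k^2/\underline q=U^{1/4}$.

By (20), a completed cell increases $U$ by at least $\omega_k^2N_k/32$, and by at most $\omega_k^2N_k\le U$. So it increases $U^{3/4}$ by at least

$$\frac34(2U)^{-1/4}\,\frac{\omega_k^2N_k}{32}\ge\frac{\eta N_k}{512}.$$

Each cell takes at most $8\sqrt T$ rounds, so for large $T$ the completed cells contain at least $T/2$ rounds. Hence $U_T^{3/4}\ge\sqrt T/1024$, which gives $\sum_{t\le T}g_{t,2}^2=\Omega(T^{2/3})$. ∎

### D Additional Proofs

#### D.1 Proof of Corollary 1

Use convexity and (7) with $s=1$ and $s'=T+1$. We have $P_1=0$, $\Delta_t\ge0$ and $\sum_t\Delta_t(u)=\Psi_T(u)$. Young's inequality gives $-P_{T+1}(u)\le\frac{\gamma^2}{2(1-\gamma)}\|m_T\|^2_{H_T^{-1}}$. This proves the first bound.

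For the second, $\sum_t\|x_t-u\|^2_{Q_t}\le D^2\operatorname{tr}H_T$. The terms involving $m_t$ total at most $\frac1{1-\gamma}\sum_t\|m_t\|^2_{H_t^{-1}}$. Since $m_{t,i}^2\le\frac1{1-\gamma}\sum_{s\le t}\gamma^{t-s}g_{s,i}^2$ and $H_t$ is nondecreasing,

$$\sum_t\|m_t\|^2_{H_t^{-1}}\le\frac1{(1-\gamma)^2}\sum_s\|g_s\|^2_{H_s^{-1}}\le\frac{2\alpha^2\operatorname{tr}H_T}{(1-\gamma)^2}.$$

The last step telescopes, using $(v-v')/\sqrt v\le2(\sqrt v-\sqrt{v'})$ for $v\ge v'>0$. ∎

#### D.2 Proof of Corollary 2

Here constants may depend on all fixed parameters. We apply Theorem 2 with $S=T=2^i$ and $h=S^a$, for $i\ge1$.

**Regularity.** Let $\nu_t$ be the summand in (6). For $t\in[S-1,4S]$, the entries of $H_t$ are of order $h$. For $t\in[S,4S]$, we have $\|Q_t\|\le C(1+h\nu_t)$. Both penalties satisfy (R1) with $\Lambda=CS^p$.

If $A_t=t^{2p}I$, then $\Delta_t$ has Lipschitz constant at most $CS^{p-1}\le CS^{(a-1)/2}$.

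If $A_t=H_t/2+\lambda_2I$, let $E$ and $E'$ be the blocks of $A_t^{1/2}$ and $A_{t-1}^{1/2}$ for one group. Their entries are of order $\sqrt h$, and $\|E-E'\|\le Ch^{-1/2}\|Q_t\|$. For $x\ne0$, the gradient of $\|Ex\|-\|E'x\|$ is

$$(E-E')\frac{Ex}{\|Ex\|}+E'\Big(\frac{Ex}{\|Ex\|}-\frac{E'x}{\|E'x\|}\Big).$$

Its norm is at most $\|E-E'\|(1+2\|E'\|\|E^{-1}\|)\le C(h^{-1/2}+h\nu_t)$. Also $h^{-1/2}\le S^{(a-1)/2}$, because $a\ge\frac12$.

In both cases the run is regular with $\ell=CS^{(a-1)/2}$, $v_t=C\nu_t$ and a constant $c$ independent of $i$.

**Summation.** By (13), $\|x_2-x_1\|\le C$. By (9), each doubling of $S$ increases $\mathbb EF(x_S)$ by at most $C$. Hence $\mathbb EF(x_{2^i})\le Ci$ and $\delta^2\le Ci\,2^{i(a-1)}$. Now (8) gives

$$\sum_{2^i\le t<2^{i+1}}\mathbb E\,\mathcal M(x_t)\le C\Big(i\,2^{ia}+\sqrt i\;2^{i(p+(1-a)/2)}\Big).$$

Both exponents are positive, so summing over the dyadic blocks proves (10) in expectation. If $F$ is bounded, the factors $i$ and $\sqrt i$ are not needed.

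For the almost sure statements, fix an integer $\kappa$ and use Theorem 2(b). The failure probabilities $3\cdot2^i\exp(-2^{i/2})$ are summable. By Borel–Cantelli, on almost every run satisfying (6), the bounds (8) and (9) hold pathwise for all large $i$. The same summation applies. A countable union over $\kappa$ gives item 2.

**The simplified update.** Put $B_t=H_t+2\lambda_2I$ and $r_t=-z_t-B_tx_{t+1}$. By (5), $\|r_t\|\le(\lambda_1+\lambda_{21})\sqrt n$. For $t\ge2$, the recursion (4) holds with $B_t$ in place of $H_t$. In particular $\|e_t\|\le C/h$, which gives the displacement bound in (14).

Redefine $D_t(u)=\langle r_{t-1},x_t-u\rangle$, and replace (12) by the identity

$$\langle r_{t-1}-r_t,x_{t+1}-u\rangle=D_t(u)-D_{t+1}(u)+\langle r_{t-1},e_t\rangle.$$

Appendix A then gives (7) for $s\ge2$, with $B_t$ in place of $H_t$, with $\Delta_t=0$, and with $\sigma_t=C/h$. By Young's inequality, the bounds on $P_s$ and $P_{s+k}$ in Step 2 hold with $\Lambda=0$, up to an additive $C/h$. Hence (16) holds with $\Lambda=\ell=0$. Steps 3 and 4 use only (15) and (16), so the argument above proves item 3. ∎

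#### D.3 Proof of Corollary 3

The run is regular with $S=2$, $\Lambda=\lambda$, $\ell=0$ and $v_t\equiv0$. Since $x_1=0$, (13) gives $\|x_2\|\le\|g_1\|/h$, so $\mathbb EF(x_2)\le F(0)+G^2$. As $h\ge\sqrt T$, we have $\delta^2\le Ch/T$. Thus (8) is at most $C(h/T+\lambda/\sqrt{hT})$, and the choice of $h$ gives the claim. ∎
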